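# Annealed Formation Control Can Flatten a Formation Instead of Reaching the Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the annealed formation control law of X. Chen, in which decaying noise is injected along the edges of the network. Its Lyapunov function has a single critical point, and planar simulations suggested global convergence to the target. We show that in dimension $n\ge3$ this can fail even under slow cooling. For $N\ge n+2$ agents and almost every target, we construct a wheel network on which the probability of convergence is less than one from every full-rank, collision-free initial condition. This holds for every positive nonincreasing $C^1$ noise amplitude $\sigma$ for which $\log\sigma(t)/\log t$ has a limit in $[-\infty,0]$. Exponential, polynomial and logarithmic cooling are included. The cause is a drift, created by the noise, toward a flat projection of the target. We express it through the equilibrium stresses of that projection.

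## I. Introduction

An undirected formation control system consists of a connected graph $\mathbb G=(V,E)$, with $V=\{1,\dots,N\}$, and agents $\vec a_i\in\mathbb R^n$ that attract or repel one another along its edges. Given a target $q=(\vec b_1,\dots,\vec b_N)$, Chen [1] proposed the decentralized law

$$d\vec a_i=\sum_{j:(i,j)\in E}\Big(u_{ij}\,dt+\frac{\sigma(t)\,dB_{ij}}{|\vec a_i-\vec a_j|}\Big)(\vec a_i-\vec a_j),\qquad u_{ij}=\frac{\langle \vec b_i-\vec b_j,\vec a_i-\vec a_j\rangle}{|\vec a_i-\vec a_j|^2}-1. \tag{1}$$

There is one independent Wiener process $B_{ij}=B_{ji}$ for each edge, and an edge whose agents coincide contributes zero. Without noise, the squared distance to $q$ is a Lyapunov function, but there can be a continuum of equilibria. The noise is meant to move the system off them. Two planar simulations with $\sigma=c_1e^{-c_2t}$ are offered in [1] as evidence of global convergence, and a rigorous analysis is left open.

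There are good reasons to expect some schedule to work. The underlying system is controllable on an open dense set [2], and the Lyapunov function has no barrier to cross. Logarithmic cooling finds global minima for elliptic diffusions [3], [4], and for a class of hypoelliptic diffusions on compact homogeneous spaces [5]. Flat configurations form an invariant set, but in the three-agent problem of [7], for example, that set traps only the solutions that start in it.

In this paper we show that the expectation is wrong for $n\ge3$, for all schedules that have a decay exponent. The annealing theorems above rely on a Gibbs measure. The noise fields in (1) are not divergence free, and near a flat configuration their divergence produces a drift that can make the formation thinner. On suitable wheel networks, it keeps the agents near a projection of the target forever with positive probability. For five or six agents in space, this happens on every wheel and for almost every target. Under slow cooling it also happens on the complete graph with $n+2$ agents, for an open set of targets.

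Several ingredients have precedents. Attraction to an invariant set through a negative Lyapunov exponent is classical [8], and a related collapse is known for stochastic gradient descent [9]. Noise-induced drift along a manifold of equilibria was studied by Katzenberger [10], and our correctors are perturbed test functions in the sense of [11]. Positive semidefinite stress matrices come from Connelly [12]. Our wheels are a version of the Grünbaum frameworks of Kelly and Micheletti [13]. The contributions here are the formula for the drift in terms of stresses and the resulting non-convergence theorems.

Section II fixes notation and states the main theorem. Section III defines the exponent of a projection and constructs projections for which it is negative. Section IV derives Lyapunov estimates near a projection. Section V applies them to sample paths and proves the main theorem.

## II. The Annealed Control Law

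### A. Configurations and schedules

We write a configuration as the $N\times n$ matrix $p$ with rows $\vec a_i$. The centroid is invariant, so we work in $P=\{p:\mathbf 1^Tp=0\}$ with the Frobenius inner product, and take $q\in P$. For $e=(i,j)\in E$, put

$$L_e=(\vec e_i-\vec e_j)(\vec e_i-\vec e_j)^T,\qquad r_e=|\vec a_i-\vec a_j|,\qquad X_e(p)=L_ep/r_e,$$

where $\vec e_1,\dots,\vec e_N$ is the standard basis. With $H=\frac12|p-q|^2$ we have $X_eH=-r_eu_{ij}$. Each $X_e$ is constant along its own integral curves. Hence the Itô and Stratonovich forms of (1) agree, and its generator is

$$\mathcal L=\sum_{e\in E}\Big(\frac{\sigma^2}{2}X_e^2-(X_eH)X_e\Big).$$

The martingale part of $g(p(t))$ has quadratic variation $\sigma^2|Xg|^2dt$, where $|Xg|^2=\sum_e|X_eg|^2$.

Let $P^\circ$ be the set of configurations of rank $n$ with all $r_e>0$. Solutions are unique until two adjacent agents collide. Our statements hold however a solution is continued after a collision.

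The **thickness** $\rho(p)$ is the smallest singular value of $p$. A path **flattens** if it remains in $P^\circ$ and its thickness tends to zero. Such a path satisfies $\liminf_{t\to\infty}|p(t)-q|\ge\rho(q)$.

A **schedule** is a positive nonincreasing $C^1$ function $\sigma$ on $[0,\infty)$. It is **regular** if its decay exponent

$$\alpha=-\lim_{t\to\infty}\frac{\log\sigma(t)}{\log t}\in[0,\infty]$$

exists. We write $\tau(t)=\int_0^t\sigma^2$.

### B. The main theorem

A **wheel** has $n-2$ hubs, each adjacent to all other vertices. The remaining $m=N-n+2$ vertices form a cycle, called the rim. For $n=3$ this is the usual wheel graph.

**Theorem 1.** *Let $n\ge3$ and $N\ge n+2$. For Lebesgue-almost every $q\in P$ there is a wheel on $V$ with the following two properties. If $N\le n+3$, every wheel on $V$ has them.*

*(a) For every regular schedule and every $p(0)\in P^\circ$, we have $\mathbb P(p(t)\to q)<1$. More precisely, if $\sigma(t)^2\log t\to0$, the path flattens with positive probability. Otherwise $\mathbb P(p(t)\to q)=0$.*

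*(b) For every $\delta>0$ there is a nonempty open set $U\subset P^\circ$ with the following property. Let $s$ be any regular schedule with $s(t)^2\log(e+t)$ bounded, and let $\sigma=\varepsilon s$. For all sufficiently small $\varepsilon>0$ and all $p(0)\in U$, the path flattens with probability at least $1-\delta$.*

Part (a) includes the initial condition $p(0)=q$. In part (b), the set $U$ does not depend on the schedule.

The next lemma shows that the failure is not due to a lack of controllability. Its Lie algebra argument is essentially that of [2].

**Lemma 2.** *Let $N\ge n+2$, $p(0)\in P^\circ$ and $t>0$. For every nonempty open $U\subset P^\circ$, with positive probability the path stays in $P^\circ$ on $[0,t]$ and $p(t)\in U$.*

*Proof.* The complement of $P^\circ$ is an algebraic set of codimension at least two, so $P^\circ$ is connected. For distinct $i,j,k$,

$$[L_{ij},[L_{ij},L_{jk}]]=2L_{ik}-2L_{jk}.$$

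Since $\mathbb G$ is connected, the Lie algebra generated by the $L_e$ contains $L_{ik}$ for every pair $i\ne k$. These span the symmetric operators on $\mathbf 1^\perp$, whose commutators span the skew ones. Thus the $X_e$ are bracket generating on $P^\circ$. By Chow's theorem, any two points of $P^\circ$ are joined inside $P^\circ$ by a concatenation of their integral curves.

Near such a curve, Girsanov's theorem removes the drift and a time change removes $\sigma$. The support theorem [15] then gives positive probability to every tube around the curve. ∎

## III. Existence of Shadows with Negative Exponent

### A. Stresses and the exponent

For a unit vector $\nu\in\mathbb R^n$, let $P_\nu=\{x\in P:x\nu=0\}$. The **shadow** of $q$ along $\nu$ is $q(I-\nu\nu^T)\in P_\nu$.

We call $x\in P_\nu$ **rigid** if it has rank $n-1$, all its $r_e$ are positive, and it is infinitesimally rigid in $\nu^\perp$. The last condition means that every element of $P_\nu$ orthogonal to all the $L_ex$ equals $x\Lambda$ for a skew operator $\Lambda$ on $\nu^\perp$. Rigidity is an open condition.

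A **stress** of $x$ is a vector $\omega\in\mathbb R^E$ whose matrix $\Omega=\sum_e\omega_eL_e/r_e$ satisfies $\Omega x=0$. The stress space has the same dimension at all rigid $x$. The range of $\Omega$ lies in

$$Q=\{y\in\mathbf 1^\perp:x^Ty=0\},\qquad \dim Q=N-n.$$

Let $\Omega_j$ be the matrices of an orthonormal basis of stresses. Consider the linear equation on $Q$

$$dy=\sum_j\Omega_jy\circ d\tilde B_j-\frac{n-2}{2}\sum_j(\operatorname{tr}\Omega_j)\,\Omega_jy\,d\tau, \tag{2}$$

driven by independent Wiener processes, with fundamental matrix $\Psi_\tau$. The **exponent** of $x$ is

$$\lambda=\lim_{\tau\to\infty}\tau^{-1}\,\mathbb E\log\|\Psi_\tau\|.$$

We will see that (2) governs the thickness near a shadow.

A rigid $x$ is **definite** if its stress space is one-dimensional and has a unit vector whose matrix $\Omega$ is positive definite on $Q$. This too is an open condition. In this case

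$$\Psi_\tau=\exp\Big(\big(\tilde B_\tau-\tfrac{n-2}{2}\tau\operatorname{tr}\Omega\big)\Omega\Big).$$

If $\gamma_1$ is the least eigenvalue of $\Omega$ on $Q$, it follows that

$$\lambda=-\tfrac{n-2}{2}\,\gamma_1\operatorname{tr}\Omega<0 .$$

A definite shadow of $q$ along $\nu$ is **nondegenerate** if:

- the eigenvalue multiplicities of $\Omega$ on $Q$ are the same for all nearby flat configurations;
- $q\nu$ is not orthogonal to the eigenspace of $\gamma_1$.

### B. Wheels

**Theorem 3.** *Let $n\ge3$ and $N\ge n+2$. Almost every $q$ has a nondegenerate definite shadow for some wheel. If $N\le n+3$, it has one for every wheel.*

*Proof.* Label the rim $1,\dots,m$ in cyclic order.

*A sufficient condition.* Let $x\in P_\nu$ have rows $\vec x_i$ and affinely independent hubs. Suppose that $\varphi,\psi$ are affine functions on $\nu^\perp$ that vanish on the hubs, and that on the rim

$$\varphi(\vec x_i)\ne0,\qquad t_i:=\psi(\vec x_i)/\varphi(\vec x_i)\ \text{ is strictly increasing}. \tag{3}$$

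We claim that $x$ is definite.

The hubs together with any two rim vertices are affinely independent. Without the edge $(1,m)$, the framework is therefore built from a simplex by attaching each further vertex through $n-1$ independent edges. So it is infinitesimally rigid and has no nonzero stress. Restoring $(1,m)$ makes the stress space one-dimensional.

Given $y\in\mathbb R^N$, subtract the values at the $\vec x_i$ of an affine function that agrees with $y$ on the hubs. Choose this function linearly in the hub values. Call the result $y'$, put $s_i=y_i'/\varphi(\vec x_i)$ on the rim, and consider the quadratic form

$$y\longmapsto\sum_{i=1}^{m-1}\frac{(s_{i+1}-s_i)^2}{t_{i+1}-t_i}-\frac{(s_m-s_1)^2}{t_m-t_1}.$$

By Cauchy–Schwarz it is nonnegative, and it vanishes exactly when $s_i$ is affine in $t_i$. Since $\varphi,\psi$ span the affine functions that vanish on the hubs, this means that $y_i$ is an affine function of $\vec x_i$. So the kernel of the form is spanned by $\mathbf 1$ and the columns of $x$. Its matrix has off-diagonal entries only on edges. It is thus a stress matrix, positive definite on $Q$, and the claim follows.

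*Arranging the condition.* Fix $\nu$ and the hubs. For almost every $q$, one can choose $\varphi,\psi$ so that the ratios $t_i$ of the shadow are defined and distinct. Ordering the rim by these ratios gives (3).

Now let $m\le5$ and let the wheel be prescribed. Let $\vec c_i\in\mathbb R^3$ be the images of the rim targets in the quotient of $\mathbb R^n$ by the affine span of the hub targets. If $m=4$, add an auxiliary point $\vec c_5$. We seek linear forms $\varphi,\psi$ on $\mathbb R^3$ with

$$\psi(\vec c_i)=i\,\varphi(\vec c_i),\qquad i=1,\dots,5.$$

These are five equations in six unknowns. The signed maximal minors give a solution that is polynomial in the $\vec c_i$. For $\vec c_i=(1,i,i^3)$, the equations say that a polynomial of degree at most four has five roots. The solution is then unique up to scale, with $\varphi,\psi$ the first two coordinates. So $\prod_i\varphi(\vec c_i)$ is a nonzero polynomial, and it is nonzero almost everywhere.

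Pull $\varphi,\psi$ back to $\mathbb R^n$. Choose $\nu$ annihilated by their linear parts and not parallel to the affine span of the hubs. The shadow along $\nu$ satisfies (3). By openness, the shadows along all nearby directions are definite.

*Nondegeneracy.* Fix the graph and $\nu$. The number of distinct eigenvalues of $\Omega$ is an integer-valued semialgebraic function of the definite configuration $x\in P_\nu$, and it is invariant under rotations of $\mathbb R^n$. It is locally constant off a null set, and there the multiplicities are locally constant as well. For each $x$, the second requirement excludes a proper subspace of values of $q\nu$. Hence the targets whose shadow along $\nu$ is definite but degenerate form a null set. Discarding these sets for a countable dense family of directions completes the proof. ∎

**Example (complete graph).** Let $N=n+2$, let $\mathbb G$ be complete, and put $\phi_i=2\pi i/N$. Let $Q$ be spanned by $(\cos\phi_i)_i$ and $(\sin\phi_i)_i$. Choose $x$ so that $xx^T$ is the orthogonal projection onto $(\mathbb R\mathbf 1\oplus Q)^\perp$. Then $x$ is rigid, with

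$$r_{ij}^2=2-\tfrac4N(1-\cos\phi_{i-j}).$$

For $n=3$ it is a regular pentagon.

Every symmetric operator on $Q$ is a stress matrix, and its stress has squared norm $\sum_{i<j}r_{ij}^2\Omega_{ij}^2$. The matrices with entries

$$\tfrac2N\cos\phi_{i-j},\qquad \tfrac2N\cos\phi_{i+j},\qquad \tfrac2N\sin\phi_{i+j}$$

act on $Q$ as the identity and two anticommuting reflections. Summing first with $i-j$ fixed shows that their stresses are orthogonal, with squared norms $2(N-4)/N$, $2(N-3)/N$ and $2(N-3)/N$.

With $\theta=y/|y|$, the drift of $\log|y|$ in (2) is

$$\sum_j\Big(|\Omega_j\theta|^2-(\theta^T\Omega_j\theta)^2-\tfrac{n-2}{2}(\operatorname{tr}\Omega_j)\,\theta^T\Omega_j\theta\Big)=\frac{N}{2(n-1)}-\frac N2 .$$

Hence $\lambda=-(n^2-4)/(2n-2)<0$. The drift stays negative under small changes of $x$. So an open set of targets has a rigid shadow with negative exponent.

## IV. Lyapunov Estimates Near a Shadow

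In this section we fix a rigid shadow $x_0$ of $q$ along $\nu_0$, and assume $\sigma\le1$.

### A. Coordinates

The singular vectors belonging to the smallest singular value give each $p\in P^\circ$ near $x_0$ a decomposition

$$p=x+y\nu^T,\qquad y=\rho\theta,\qquad x\nu=0,\quad x^T\theta=0,\quad |\nu|=|\theta|=1,$$

with $\nu$ near $\nu_0$. We use $(x,\theta,\rho)$ as coordinates, noting that $x$ determines $\nu$, and we allow $\rho=0$.

Let $\mathcal B$ be the compact set $\{x=x_0,\ \rho=0\}$. All estimates are made near $\mathcal B$. The positive constants $c,C$ may change from line to line and do not depend on the schedule. A term $o(1)$ can be made arbitrarily small by shrinking the neighborhood.

With $w=x-q(I-\nu\nu^T)$, we have

$$H=\tfrac12|w|^2+\tfrac12|y-q\nu|^2. \tag{4}$$

Let $\dot p=Lp$, with $L$ symmetric and $L\mathbf 1=0$. Differentiating $p^Tp\,\nu=\rho^2\nu$ and $y=p\nu$ gives

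$$\dot\nu=-2\rho\,(x^Tx-\rho^2I)^{-1}x^TL\theta,\qquad \dot y=Ly+x\dot\nu,\qquad \dot x=Lx-x\dot\nu\nu^T-y\dot\nu^T, \tag{5}$$

where the inverse is taken on $\nu^\perp$. Thus $X_e$ and $X_e\log\rho$ extend smoothly to $\rho=0$. In particular, the thickness cannot reach zero in finite time while the path stays near $\mathcal B$. On $\{\rho=0\}$, the field $X_e$ preserves $\rho$ and $\nu$ and moves $x$ by $L_ex/r_e$.

Choose an orthonormal basis $\{\omega^j\}$ of $\{\omega:\sum_e\omega_eL_ex/r_e=0\}$, and an orthonormal basis $\{\pi^k\}$ of its orthogonal complement in $\mathbb R^E$. Take both to be smooth functions of $x$ and the edge lengths $r_e$ of $p$. Put

$$Y_k=\sum_e\pi^k_eX_e,\qquad Z_j=\sum_e\omega^j_eX_e,\qquad \Omega_j=\sum_e\omega_e^jL_e/r_e,$$

$$v_k=Y_kH,\qquad f_j=Z_jH,\qquad \xi=|v|+\rho .$$

By (4) and (5),

$$Z_jx=0,\qquad Z_j\nu=0,\qquad Z_jy=\Omega_jy,\qquad f_j=(y-q\nu)^T\Omega_jy=O(\rho). \tag{6}$$

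If a smooth function depends only on $x$ when $\rho=0$, its images under $Z_j$ and $Z_j^2$ are therefore $O(\rho)$. This applies to $v$ and to the $\Omega_j$.

The next lemma identifies the drift that causes flattening.

**Lemma 4.** *There are smooth functions $h_k,h_j'$ such that*

$$\mathcal L=\sum_k\Big(\tfrac{\sigma^2}2(Y_k^2+h_kY_k)-v_kY_k\Big)+\sum_j\Big(\tfrac{\sigma^2}2(Z_j^2+h_j'Z_j)-f_jZ_j\Big),$$

*and $h_j'=-(n-2)\operatorname{tr}\Omega_j+O(\rho)$.*

*Proof.* Substituting $X_e=\sum_k\pi_e^kY_k+\sum_j\omega^j_eZ_j$ gives the formula, with $h_k=\sum_eX_e\pi_e^k$ and $h_j'=\sum_eX_e\omega_e^j$.

On the vector space $P_\nu$, the field $x\mapsto L_ex/r_e$ has divergence $2(n-2)/r_e$. The field $\sum_e\omega_e^jL_ex/r_e$ vanishes identically. Taking its divergence gives, at $\rho=0$,

$$0=h_j'+2(n-2)\sum_e\omega_e^j/r_e=h_j'+(n-2)\operatorname{tr}\Omega_j.\qquad∎$$

Let $M_{kl}=Y_kv_l$. On $\mathcal B$ we have $v=0$, and $M$ is the Gram matrix of the independent vectors $Y_kx$. So $M+M^T$ is positive definite near $\mathcal B$. Lemma 4 gives $\mathcal Lv=-M^Tv+O(\sigma^2+\rho^2)$. With Young's inequality, this yields

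$$\mathcal L|v|^2\le-c|v|^2+C(\sigma^2+\rho^2),\qquad \mathcal L|v|^3\le-c|v|^3+C(\sigma^3+\rho^2). \tag{7}$$

### B. Removing the fast variables

Define

$$\mathcal A=\tfrac12\sum_j\big(Z_j^2-(n-2)(\operatorname{tr}\Omega_j)Z_j\big),\qquad \mathcal E=|v|^3+(\sigma^2+\rho)\xi .$$

With its coefficients frozen on $\mathcal B$, the operator $\mathcal A$ is the generator of (2).

**Lemma 5.** *Let $g$ be smooth near $\mathcal B$, or near a point of $\mathcal B$, or let $g$ be $\log\rho$ plus such a function. Then there is $g^\sharp=g+O(|v|)$, with $g^\sharp-g$ smooth, such that $Y_kg^\sharp=O(|v|)$, $Z_jg^\sharp=Z_jg+O(\xi)$, and*

$$\mathcal Lg^\sharp=-\sum_jf_jZ_jg+\sigma^2\mathcal Ag+O(\sigma^2|w|+\mathcal E). \tag{8}$$

*Proof.* Put $\chi=-M^{-1}(Y_kg)_k$ and $D_{kl}=Y_k\chi_l$. The operator $\mathcal K(S)=MS+SM^T$ satisfies $\langle\mathcal KS,S\rangle\ge c|S|^2$ and commutes with transposition. So there is a smooth symmetric $S$ with $\mathcal KS=-(D+D^T)$. Then $T=D+MS$ is skew. Set

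$$g^\sharp=g+\chi\cdot v+\tfrac12v^TSv .$$

Direct differentiation gives

$$Y_kg^\sharp=(Tv)_k+\tfrac12v^T(Y_kS)v.$$

Since $T$ is skew, $\sum_kv_kY_kg^\sharp=O(|v|^3)$.

Write $Y_{kl}=[Y_k,Y_l]$, so that $M_{kl}-M_{lk}=Y_{kl}H$. A second differentiation gives

$$\sum_kY_k^2g^\sharp=\tfrac12\sum_{k,l}T_{kl}\,Y_{kl}H+O(|v|),\qquad Y_{kl}\,g^\sharp=-(\mathcal KT)_{kl}+O(|v|). \tag{9}$$

Since $Z_jv$ and $Z_j^2v$ are $O(\rho)$, both $Z_j(g^\sharp-g)$ and $Z_j^2(g^\sharp-g)$ are $O(\xi)$. Lemma 4 now gives

$$\mathcal Lg^\sharp=-\sum_jf_jZ_jg+\sigma^2\mathcal Ag+\tfrac{\sigma^2}4\sum_{k,l}T_{kl}\,Y_{kl}H+O(\mathcal E). \tag{10}$$

Finally, (4) and (5) imply

$$v_k=\langle w,Y_kw\rangle+O(\rho),\qquad Y_{kl}H=\langle w,Y_{kl}w\rangle+O(\rho), \tag{11}$$

so (8) follows from (10). ∎

The formation could still escape by rotating within its hyperplane. The next lemma shows that the noise opposes such a rotation.

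**Lemma 6.** *Let $z=w^\sharp$, defined entry by entry. Then $|Xz|=O(\xi)$ and*

$$\langle z,\mathcal Lz\rangle\le-c\sigma^2|z|^2+C|z|\mathcal E. \tag{12}$$

*Proof.* The first assertion follows from Lemma 5 and $Z_jw=0$.

We claim that on $\mathcal B$ the vectors $Y_kw$ and $Y_{kl}w$ span $P_{\nu_0}$. On $P_{\nu_0}$, each $X_e$ is a smooth combination of the $Y_k$. So the span contains all $L_ex_0$ and all $[L_e,L_{e'}]x_0$. A vector of $P_{\nu_0}$ orthogonal to the former is $x_0\Lambda$, with $\Lambda$ skew. For distinct edges $e=(i,j)$ and $e'=(i,l)$,

$$\langle[L_e,L_{e'}]x_0,\,x_0\Lambda\rangle=2(\vec x_i-\vec x_j)^T\Lambda(\vec x_i-\vec x_l).$$

The edges at $i$ span $\nu_0^\perp$, because otherwise moving vertex $i$ alone would give a nontrivial infinitesimal flex. Orthogonality to all the commutators thus forces $\Lambda=0$, proving the claim.

Put $\zeta_{kl}=\langle z,Y_{kl}w\rangle$. The claim, (11) and $z=w+O(|v|)$ give

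$$\langle z,Y_kw\rangle=O(\xi),\qquad Y_{kl}H=\zeta_{kl}+O(\xi),\qquad |z|\le C(|\zeta|+\xi).$$

The last bound implies $|\zeta|^2\ge c|z|^2-C|z|\xi$.

For $g=w$, the coefficients $\chi_l$ are combinations of the $Y_kw$. Hence $\langle z,Y_{kl}z\rangle=\zeta_{kl}+O(\xi)$. By (9), the matrix with entries $\langle z,T_{kl}\rangle$ equals $-\mathcal K^{-1}\zeta+O(\xi)$. Both this matrix and $\zeta$ are $O(|z|)$. Therefore

$$\sum_{k,l}\langle z,T_{kl}\rangle\,Y_{kl}H=-\langle\mathcal K^{-1}\zeta,\zeta\rangle+O(|z|\xi)\le-c|z|^2+C|z|\xi .$$

Substituting in (10) proves (12). ∎

## V. Simulated Annealing Near a Shadow

We first show that slow cooling retains a formation that is already very thin. We then show that an open set of formations, independent of the noise level, becomes thin enough.

### A. Capture under slow cooling

We use the standard inequality

$$\mathbb P\Big(\sup_t\big(m_t-\tfrac\gamma2\langle m\rangle_t\big)>b\Big)\le e^{-\gamma b}\qquad(\gamma,b>0) \tag{13}$$

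for a continuous local martingale with $m_0=0$.

**Lemma 7.** *Fix $b,C>0$. Let $m_t=\int_0^t\sigma\,h\cdot dB$, where $h$ is progressively measurable, $|h|\le C$, and $\sigma(t)^2\log(e+t)\le\eta$. With probability tending to one as $\eta\to0$, uniformly in $h$ and $\sigma$,*

$$m_t-m_s\le b+b\int_s^t|h|^2\qquad\text{for all }0\le s\le t .$$

*Proof.* Let $b'=b/(2+2C^2)$. For an integer $i\ge0$, apply (13) to $\pm(m_t-m_i)$ with $\gamma=2b'/\sigma(i)^2$. Outside an event of probability $2(e+i)^{-2b'^2/\eta}$,

$$|m_t-m_i|\le b'+b'\int_i^t|h|^2\qquad\text{for all }t\ge i.$$

The sum of these probabilities tends to zero with $\eta$. Apply the bound at times $s$ and $t$, with $i=\lfloor s\rfloor$. ∎

**Theorem 8.** *Let $x_0$ be a rigid shadow with exponent $\lambda<0$, and let $0<\mu<-\lambda$. For every $\delta>0$ there are $\eta,K>0$ with the following property. Suppose that $p(0)\in P^\circ$ and*

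$$|p(0)-x_0|\le\eta,\qquad \sup_t\sigma(t)^2\log(e+t)\le\eta,\qquad \rho(0)\int_0^\infty e^{-\mu\tau(t)}dt\le\eta. \tag{14}$$

*Then with probability at least $1-\delta$ the path flattens, and for all $t$*

$$|p(t)-x_0|\le\delta,\qquad \rho(t)\le K\rho(0)e^{-\mu\tau(t)}.$$

*Proof. The thickness.* Choose $\iota,\tau_0>0$ with $\mathbb E\log\|\Psi_{\tau_0}\|\le-(\mu+3\iota)\tau_0$. On $Q\setminus\{0\}$, consider

$$\frac1{\tau_0}\int_0^{\tau_0}\mathbb E\log|\Psi_\tau y|\,d\tau=\log|y|+\varphi(y/|y|).$$

The function $\varphi$ is smooth, because $\Psi_\tau$ and its inverse have moments of all orders. By the backward equation, the generator of (2) sends the displayed function to

$$\tau_0^{-1}\big(\mathbb E\log|\Psi_{\tau_0}y|-\log|y|\big)\le-\mu-3\iota.$$

Extend $\varphi$ smoothly and put $g=\log\rho+\varphi(\theta)$. Then $\mathcal Ag\le-\mu-3\iota+o(1)$.

Let $W=g^\sharp+\kappa|v|^2$. Take $\kappa>0$ small, and then take the neighborhood small enough for $-c\kappa|v|^2$ to absorb $C|v|^3$. By (7) and (8),

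$$\mathcal LW\le-(\mu+\iota)\sigma^2+C\rho .$$

Both $W-\log\rho$ and $|XW|$ are bounded. By (13) there is $K_0=K_0(\delta)>0$ such that, with probability at least $1-\delta/2$,

$$\log\rho(t)\le\log\rho(0)+K_0-\mu\tau(t)+C\int_0^t\rho \tag{15}$$

for as long as the path stays in this neighborhood. Set $K=e^{K_0+2}$.

*The other coordinates.* For a small $\varepsilon>0$, define

$$V_1=|v|^2,\qquad V_2=|z|^2+\varepsilon^3|v|^2,\qquad V_3=|\nu-\nu_0|^2,$$

with levels $\ell_1=\varepsilon^8$ and $\ell_2=\ell_3=\varepsilon^2$. Stop the path at the first time $t^*$ at which some $V_i$ reaches $\ell_i$, or $\rho$ reaches $K\rho(0)e^{-\mu\tau}$.

Take $\varepsilon$ small and then $\eta$ small. Then $V_i(0)<\ell_i/2$. Up to $t^*$, the path stays in the neighborhood above and within $\delta$ of $x_0$. Also, (14) gives $\int_0^{t^*}\rho\le K\eta$.

With $b=\varepsilon^9$, we claim that before $t^*$

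$$\mathcal LV_i+b|XV_i|^2\le C\rho\qquad\text{whenever }V_i\ge\ell_i/2. \tag{16}$$

For $V_1$, this follows from (7), $|XV_1|\le C|v|$ and $\sigma^2\le\eta$. For $V_3$, both $\mathcal LV_3$ and $|XV_3|$ are $O(\rho)$ by (5). For $V_2$, Lemma 6 and (7) give

$$\mathcal LV_2+b|XV_2|^2\le\sigma^2\big(-c|z|^2+C|v|+C\varepsilon^3\big)+|v|^2\big(C|v|+Cb-c\varepsilon^3\big)+C\rho .$$

Here $|v|\le\varepsilon^4$ and $|z|^2\ge\varepsilon^2/4$, so both brackets are negative. This proves (16).

Apply Lemma 7 to the stopped martingale parts of the $V_i$, and integrate (16) from the last visit of $V_i$ to $\ell_i/2$. For small $\eta$, with probability at least $1-\delta/2$,

$$V_i\le\ell_i/2+b+CK\eta<\ell_i\qquad(i=1,2,3)$$

up to $t^*$. If $CK\eta\le1$, then (15) gives $\rho\le e^{-1}K\rho(0)e^{-\mu\tau}$ up to $t^*$. So $t^*=\infty$ on the intersection of the two events. Finally, (14) forces $\tau(t)\to\infty$, so the path flattens. ∎

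### B. An approach region independent of the noise

**Lemma 9.** *Let $n\ge3$ and let $x_0$ be a nondegenerate definite shadow. There is $\mu_0>0$ such that, for every $\eta>0$, there are $\eta'>0$ and a nonempty open $U\subset P^\circ$ with the following property. If $p(0)\in U$, $t_1\in(0,\infty]$ and*

$$\sigma(0)+\int_0^{t_1}\sigma^3\le\eta',$$

*then with probability at least $1-\eta$,*

$$p(t)\in P^\circ,\qquad |p(t)-x_0|\le\eta,\qquad \rho(t)\le e^{-\mu_0\tau(t)}\qquad\text{for all finite }t\le t_1,$$

*and, if $t_1=\infty$, the path flattens.*

*Proof.* There is a single stress, so we drop the index from $Z,f,\Omega$. By nondegeneracy, $\Omega$ has a smooth orthonormal eigenbasis $\phi_l(x)$ on $Q$, with eigenvalues $0<\gamma_1\le\dots\le\gamma_{N-n}$. We can choose it so that

$$\beta=\langle\phi_1(x_0),q\nu_0\rangle>0.$$

Put $y_l=\langle\phi_l,y\rangle$ and $\Gamma=(n-2)\operatorname{tr}\Omega$. Then $Zy_l=\gamma_ly_l$ and $Z\gamma_l=O(\rho)$. Since $n\ge3$, we have $\gamma_l\le\Gamma$.

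We work near the point $p_*\in\mathcal B$ at which $\theta=-\phi_1$. There (6) gives

$$f=(\gamma_1\beta+o(1))\rho\ge c\rho.$$

*The thickness.* For $g=\log(-y_1)$, we have $Zg=\gamma_1$ and $\mathcal Ag=-\frac12\Gamma\gamma_1+O(\rho)$. Let

$$R=\exp\big(\tfrac12g^\sharp+\kappa|v|^2\big),$$

which is comparable to $\rho^{1/2}$. By (7) and (8),

$$\frac{\mathcal LR}{R}\le-\tfrac12\gamma_1f+o(1)\rho+\sigma^2\Big(-\tfrac14\Gamma\gamma_1+\tfrac18\gamma_1^2+C\kappa+o(1)\Big)+C|v|^3-c\kappa|v|^2.$$

Taking $\kappa$ and then the neighborhood small, we obtain a constant $c_0>0$ with

$$\mathcal LR\le-c_0(\rho+\sigma^2)R. \tag{17}$$

*The other coordinates.* Put $\mathcal R=\sigma^3+|v|^3+\rho^{3/2}$. Young's inequality gives $\mathcal E+\sigma\xi^2\le C\mathcal R$.

Write $\|F\|_\sigma=(|F|^2+\sigma^2)^{1/2}$. For fixed $F$ this is nonincreasing in time. Its Hessian in $F$ is at most $1/\sigma$, and equals $\sigma^2/\|F\|_\sigma^3$ for scalar $F$. Since $|z|^2/\|z\|_\sigma\ge|z|-\sigma$, Lemma 6 gives

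$$(\partial_t+\mathcal L)\|z\|_\sigma\le-c\sigma^2|z|+C\mathcal R. \tag{18}$$

Let $\mathcal G$ consist of the ratios $y_l/y_1$ for $l\ge2$, and the coordinates of $\nu-\nu_0$. Each $g\in\mathcal G$ satisfies $Zg=\gamma g$, with $\gamma=\gamma_l-\gamma_1$ or $\gamma=0$. In both cases $0\le\gamma\le\Gamma$. Lemma 5 gives

$$\mathcal Lg^\sharp=-\gamma\Big(f+\tfrac{\sigma^2}2(\Gamma-\gamma)\Big)g^\sharp+O(\sigma^2|z|+\mathcal R),\qquad |Xg^\sharp|\le C(|g^\sharp|+\xi).$$

The coefficient of $g^\sharp$ is nonpositive. The Itô term for $\|g^\sharp\|_\sigma$ is at most

$$C\sigma^4\,\frac{|g^\sharp|^2+\xi^2}{\|g^\sharp\|_\sigma^3}\le C(\sigma^3+\sigma\xi^2).$$

Hence

$$(\partial_t+\mathcal L)\|g^\sharp\|_\sigma\le C\sigma^2|z|+C\mathcal R. \tag{19}$$

*Combining the estimates.* Choose $K_1$, then $K_2$, then $K_3$ sufficiently large, and set

$$\mathcal V=\sum_{g\in\mathcal G}\|g^\sharp\|_\sigma+K_1\|z\|_\sigma+K_2|v|^3+K_3R.$$

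Estimate (18) absorbs the term $\sigma^2|z|$ in (19), estimate (7) absorbs $|v|^3$, and (17) absorbs $\rho^{3/2}$. Thus

$$(\partial_t+\mathcal L)\mathcal V\le C\sigma^3.$$

Stop the path at $t_1$, or on leaving a small neighborhood of $p_*$ in which $|p-x_0|\le\eta$. Then $\mathcal V+C\int_t^{t_1}\sigma^3$ and $Re^{c_0\tau}$ are nonnegative supermartingales.

The functions $g^\sharp,z,v,\rho$ vanish together only at $p_*$. So $\mathcal V$ has a positive lower bound at the exit points, independent of $\sigma$. Both supermartingales start as low as we wish if $\eta'$ is small and $U$ is the part $\{\rho>0\}$ of a small enough neighborhood of $p_*$. The maximal inequality gives the stated bounds, with $\mu_0=2c_0$.

If $t_1=\infty$, then (17) implies that $R$ converges and $\int_0^\infty\rho R\,dt<\infty$, almost surely on the event of no exit. Hence $\rho\to0$ on that event. ∎

### C. Proof of the main theorem

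By Theorem 3, we may assume that $q$ has a nondegenerate definite shadow $x_0$. In particular, $q\in P^\circ$. Fix $0<\mu<\min(\mu_0,-\lambda)$.

*Part (b).* Take $\eta\le\delta/2$ from Theorem 8, applied with $\delta/2$. Then take $U$ and $\eta'$ from Lemma 9. Let $\alpha$ be the decay exponent of $s$.

If $\alpha>1/3$, then $\int_0^\infty s^3<\infty$. For small $\varepsilon$, Lemma 9 applies with $t_1=\infty$.

If $\alpha\le1/3$, then $s(t)^2\ge b(1+t)^{-3/4}$ for some $b>0$. So $\tau(t)\ge4b\varepsilon^2((1+t)^{1/4}-1)$, and for $\varepsilon\le1$

$$\int_0^\infty e^{-\mu\tau/2}dt\le C_s\,\varepsilon^{-8}.$$

Define $t_1$ by $\tau(t_1)=\varepsilon^{-1/2}$. Then $\int_0^{t_1}\sigma^3\le s(0)\varepsilon^{1/2}$, so Lemma 9 applies for small $\varepsilon$. On the event it provides,

$$\rho(t_1)\int_{t_1}^\infty e^{-\mu(\tau(t)-\tau(t_1))}dt\le\int_{t_1}^\infty e^{-\mu\tau}dt\le C_s\,\varepsilon^{-8}e^{-\mu/(2\sqrt\varepsilon)} .$$

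The right side tends to zero with $\varepsilon$. So (14) holds for the process restarted at $t_1$. The Markov property and Theorem 8 give (b).

*Part (a), when $\sigma^2\log t\to0$.* Restart the process at a large time $t_0$. If $\alpha>1/3$, Lemma 9 applies to the shifted schedule with $t_1=\infty$. If $\alpha\le1/3$, then $\int_0^\infty e^{-\mu\tau}dt<\infty$, so Theorem 8 applies to all sufficiently thin configurations near $x_0$.

In both cases there is a nonempty open subset of $P^\circ$ from which the restarted path flattens with probability at least $1/2$. By Lemma 2, the path reaches that set at time $t_0$, without a collision, with positive probability.

*Part (a), when $\limsup\sigma^2\log t>0$.* This obstruction is of a known type; compare [6]. Fix an edge $e$, and let $m$ be the martingale part of $\langle X_e(q),p(t)\rangle$. In a neighborhood $O$ of $q$ we have $d\langle m\rangle\ge\sigma^2dt$.

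For $b>0$, let $A_i$ be the event that, at some $t\in[i-1,i]$, either $p(t)\notin O$ or $|m_t-m_{i-1}|\ge b$. Representing $m$ as a time-changed Wiener process gives

$$\mathbb P(A_i\mid\mathcal F_{i-1})\ge\pi_i:=\mathbb P\big(|\mathcal N|\ge b/\sigma(i)\big),$$

where $\mathcal N$ is standard normal. The $\pi_i$ are nonincreasing, and $i\pi_i$ is unbounded if $b$ is small. Thus $\sum_i\pi_i=\infty$. By the conditional Borel–Cantelli lemma, infinitely many $A_i$ occur almost surely.

If $p(t)\to q$, however, the drift tends to zero, and only finitely many $A_i$ occur. Hence $\mathbb P(p(t)\to q)=0$. ∎

*Remark I.* The proof used the wheel only to obtain a nondegenerate definite shadow. By [14, Theorem 2.10], a graph that is generically globally rigid in $\mathbb R^{n-1}$ has an open set of infinitesimally rigid frameworks there, each with a positive semidefinite stress matrix of rank $N-n$. If the graph has $(n-1)N-\binom n2+1$ edges, the stress is unique up to scale. So, for $n\ge3$ and $N\ge n+2$, properties (a) and (b) hold on every such graph for a nonempty open set of targets.

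*Remark II.* Theorem 8 and Lemma 2 also apply to the complete graph on $n+2$ agents, with the open set of targets in the Example. For every regular schedule with $\alpha<1/2$ and $\sigma^2\log t\to0$, the path flattens with positive probability from every point of $P^\circ$. So even all-to-all interaction does not remove the obstruction.

*Remark III.* In (2),

$$\mathbb E\log\det\Psi_\tau=-\tfrac{n-2}2\,\tau\sum_j(\operatorname{tr}\Omega_j)^2 .$$

For $n=2$ this forces $\lambda\ge0$, so the mechanism is absent in the plane, where the simulations of [1] were run. Adding the decentralized repulsion $(n-2)\sigma^2/r_{ij}^2$ to $u_{ij}$ adds $(n-2)\operatorname{tr}\Omega_j$ to $h_j'$ in Lemma 4. This cancels the Stratonovich drift in (2) and makes the exponent of every rigid shadow nonnegative. We do not claim that the modified law converges globally.

## VI. Conclusion

We have shown that controllability and a Lyapunov function with a single critical point do not guarantee convergence of annealed formation control. For $n\ge3$, $N\ge n+2$ and almost every target, there is a wheel on which no regular schedule gives almost sure convergence from any full-rank, collision-free initial condition. When $\sigma^2\log t\to0$, convergence in probability fails as well, because the formation flattens with positive probability.

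Our results do not cover the plane, general schedules without a decay exponent, or convergence in probability under logarithmic cooling with a large constant. Whether the repulsion in Remark III restores global convergence also remains open.
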